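# A projected gradient method with the optimal rate for constrained smooth quasi-convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a stepsize rule for the projected gradient method that uses one gradient and one projection per iteration. Let $f$ be quasi-convex on $\mathbb{R}^n$ with $L$-Lipschitz gradient, let the feasible set be closed and convex, and let $R$ bound the distance from the starting point to a solution. Given $L$ and $R$, within $N$ iterations the method either meets a zero of $\nabla f$ (a solution, if $f$ is pseudo-convex) or finds a feasible point whose value is within $2LR^2/N$ of the global minimum. The classical bound has order $N^{-1/2}$ unless $\nabla f$ vanishes at the solution. In dimension $n\ge 2N$, no deterministic first-order method improves on the order $1/N$, even for pseudo-convex $f$. Both bounds extend to Hölder continuous gradients. For a fixed number of smooth pseudo-convex inequality constraints, satisfied to the same tolerance as the objective, a cutting-plane variant attains the same order up to a logarithm, without projecting onto the feasible set.

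**Keywords:** Quasi-convex optimization, Projected gradient method, Oracle complexity.

**Mathematics Subject Classification:** 90C26, 90C60, 65K05.

## 1 Introduction

We study the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in C, \tag{1}$$

where $C\subset\mathbb{R}^n$ is nonempty, closed and convex, and $f:\mathbb{R}^n\to\mathbb{R}$ is of class $\mathcal C^1$. We write $f^*$ for the infimum, $S^*$ for the solution set, $P_C$ for the projection onto $C$ and $d_C$ for the distance to $C$. The function $f$ is *quasi-convex* if its sublevel sets are convex, and *pseudo-convex* if $\langle\nabla f(x),y-x\rangle\ge0$ implies $f(y)\ge f(x)$.

The projected gradient method goes back to Goldstein [4] and to Levitin and Polyak [15]. Convergence of the whole sequence has been proved for convex objectives by Iusem [11], and for quasi-convex ones by Kiwiel and Murty [14] (without constraints) and by Wang and Xiu [24]. Bello Cruz and Lucambio Pérez [2] obtained it for quasi-convex objectives with a single projection per iteration: either the iterates converge to a stationary point, or they form an unbounded minimizing sequence.

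These theorems do not say how many iterations are needed to approach $f^*$. We determine that number, up to a constant factor, for pseudo-convex problems of large dimension with Lipschitz or Hölder continuous gradient. We also show that one projection per iteration is enough to attain it.

### 1.1 The projected gradient method and its stepsizes

An iteration has the form

$$x^{k+1}=x^k+\alpha_k\left[P_C\big(x^k-\beta_k\nabla f(x^k)\big)-x^k\right].$$

We recall four strategies, with the labels used in [2].

a) $\alpha_k=1$ and $\beta_k$ is constant.

b) $\alpha_k=1$ and $\beta_k\le\tilde\beta$ is found by an Armijo search along the projection arc.

c) $\beta_k\in[\hat\beta,\tilde\beta]$ and $\alpha_k\le 1$ is found by an Armijo search along the feasible direction. This is Algorithm A of [2].

d) $\alpha_k=1$ and $\beta_k=\delta_k/\|\nabla f(x^k)\|$, where the lengths $\delta_k$ are exogenous and square summable.

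Suppose that $\nabla f$ is $L$-Lipschitz, $x^*\in S^*$ and $\|x^0-x^*\|\le R$. Strategies (a)–(c) admit no rate for $f(x^k)-f^*$ in terms of $L$ and $R$, because a pseudo-convex function can be almost flat far from its minimizers (Remark 2).

Strategy (d), due to Polyak [23], is insensitive to flatness. For $N$ steps of length $R/\sqrt N$, the analysis of Nesterov [20] and Kiwiel [13] gives

$$\min_{k<N}f(x^k)-f^*\le\frac{\|\nabla f(x^*)\|\,R}{\sqrt N}+\frac{LR^2}{2N}. \tag{2}$$

When $\nabla f(x^*)=0$, this is the $O(1/N)$ rate of Hazan, Levy and Shalev-Shwartz [8]. When the constraints are binding, the first term dominates, and it cannot be removed even for linear $f$ (Remark 3). Other rates are known under convexity [5], sharpness conditions [10], strong quasi-convexity [12] or quasar-convexity [9, 18]. To our knowledge, no order better than $N^{-1/2}$ was known for (1) under smoothness and quasi-convexity alone.

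We propose a strategy in which the length of a step depends on how much of the previous step was removed by the projection:

$$z^{k+1}=x^k-\sqrt{\|z^k-x^k\|^2+\eta_k^2}\ \frac{\nabla f(x^k)}{\|\nabla f(x^k)\|},\qquad x^{k+1}=P_C(z^{k+1}). \tag{3}$$

If the projection is never active, this is Strategy (d). Our results are as follows, where (i) and (ii) assume that $f$ is quasi-convex on $\mathbb{R}^n$ and that no iterate is a zero of $\nabla f$.

i) With suitable $z^0$ and $\eta_k$, rule (3) replaces (2) by $2LR^2/N$. For a $\nu$-Hölder gradient the order is $N^{-(1+\nu)/2}$, and it is attained without knowing $\nu$ or the Hölder constant (Theorem 2).

ii) With diminishing $\eta_k$, the whole sequence converges to a global minimizer whenever one exists (Theorem 3).

iii) The orders in (i) are optimal among deterministic first-order methods when $n\ge2N$ (Theorem 4).

iv) If $C$ is described by a fixed number of pseudo-convex inequalities and $f$ is pseudo-convex, all with Lipschitz gradients, then $O(\varepsilon^{-1}\log\varepsilon^{-1})$ gradients give an $\varepsilon$-feasible, $\varepsilon$-optimal point, with no projection onto $C$ (Theorem 5).

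Unlike Algorithm A, method (3) is not a descent method, and the rates refer to the best iterate.

The proof of (2) uses a ball centered at $x^*$ and contained in the level set $\{f\le f^*+\varepsilon\}$. Its radius is only of order $\varepsilon$ when $\nabla f(x^*)\neq0$. The same level set contains a much larger ball, centered at the infeasible point $x^*-\nabla f(x^*)/L$. Rule (3) makes the unprojected points $z^k$ approach this center. Keeping the unprojected point as the state of the method is familiar from splitting methods [16].

## 2 Preliminary materials

We collect three standard facts, and then describe the balls just mentioned.

**Lemma 1.**

*i) If $x=P_C(z)$ and $y\in C$, then $\langle z-x,y-x\rangle\le0$ and $\|x-y\|^2+\|z-x\|^2\le\|z-y\|^2$.*

*ii) If $f$ is quasi-convex and $f(y)\le f(x)$, then $\langle\nabla f(x),y-x\rangle\le0$.*

*iii) A pseudo-convex function is quasi-convex, and every zero of its gradient is a global minimizer.*

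*Proof.* See [3] for (i), and [1, 17] for (ii) and (iii). □

Our smoothness condition, with $M>0$ and $\nu\in(0,1]$, is

$$\|\nabla f(x)-\nabla f(y)\|\le M\|x-y\|^\nu. \tag{H}$$

When $\nu=1$ we write $L$ for $M$. The Hölder term below is majorized by a quadratic, as in [22].

**Lemma 2.** *Take $x\in\mathbb{R}^n$, $\sigma>0$ and $\Lambda\ge M\sigma^{\nu-1}$. Let $c=x-\nabla f(x)/\Lambda$, and let $B$ be the closed ball with center $c$ and radius $\sqrt{\|x-c\|^2+\sigma^2}$. If (H) holds on $B$, then for all $y\in B$,*

$$f(y)\le f(x)+\frac{M\sigma^{1+\nu}}{1+\nu}+\frac{(\Lambda-M\sigma^{\nu-1})\,\sigma^2}{2}.$$

*In particular, if $\nu=1$ and $\Lambda=L$, then $f\le f(x)+L\sigma^2/2$ on $B$.*

*Proof.* Put $r=\|y-x\|$. The inclusion $y\in B$ is equivalent to

$$\langle\nabla f(x),y-x\rangle\le\tfrac{\Lambda}{2}(\sigma^2-r^2).$$

Integrating (H) along $[x,y]$ gives

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac{Mr^{1+\nu}}{1+\nu}.$$

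The concavity of $s\mapsto s^{(1+\nu)/2}$ gives

$$\frac{Mr^{1+\nu}}{1+\nu}\le\frac{M\sigma^{1+\nu}}{1+\nu}+\frac{M\sigma^{\nu-1}}2(r^2-\sigma^2).$$

Add the three inequalities and discard the term $-(\Lambda-M\sigma^{\nu-1})r^2/2\le 0$. □

For $c\in\mathbb{R}^n$ and $\sigma\ge0$, define

$$B_C(c,\sigma)=\left\{y\in\mathbb{R}^n:\ \|y-c\|^2\le d_C(c)^2+\sigma^2\right\}.$$

If $x\in C$ in Lemma 2, then $d_C(c)\le\|x-c\|$, and so $B_C(c,\sigma)\subset B$.

## 3 Statement of Algorithm B

The only exogenous data are a starting point and a sequence $\{\eta_k\}$ of positive numbers.

**Algorithm B**

**Initialization:** Choose $z^0\in\mathbb{R}^n$.

**Iterative step:** Given $z^k$, compute $x^k=P_C(z^k)$. If $\nabla f(x^k)=0$, stop. Otherwise set

$$u^k=\frac{\nabla f(x^k)}{\|\nabla f(x^k)\|},\qquad r_k=\|z^k-x^k\|,\qquad t_k=\sqrt{r_k^2+\eta_k^2},$$

$$z^{k+1}=x^k-t_ku^k.$$

If $f$ is pseudo-convex, the algorithm can stop only at a solution, by Lemma 1(iii).

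**Proposition 1.** *The points $x^k$ are feasible, and $r_{k+1}^2\le r_k^2+\eta_k^2$.*

*Proof.* Feasibility is clear. Since $x^k\in C$, we have $r_{k+1}=d_C(z^{k+1})\le\|z^{k+1}-x^k\|=t_k$. □

## 4 Convergence analysis

Throughout this section $f$ is quasi-convex. The following lemma has the form of the classical estimate for Strategy (d), but the point $c$ may be infeasible.

**Lemma 3.** *Take $c\in\mathbb{R}^n$ and $\sigma\ge0$. If $f\le f(x^k)$ on $B_C(c,\sigma)$ and $\nabla f(x^k)\ne0$, then*

$$\|z^{k+1}-c\|^2\le\|z^k-c\|^2+\eta_k^2-2\eta_k\sigma.$$

*Proof.* Put $d=d_C(c)$ and $\varrho=\sqrt{d^2+\sigma^2}$. The point $c+\varrho u^k$ belongs to $B_C(c,\sigma)$, so Lemma 1(ii) gives $\langle u^k,x^k-c\rangle\ge\varrho$. Hence

$$\|z^{k+1}-c\|^2\le\|x^k-c\|^2+r_k^2+\eta_k^2-2t_k\varrho. \tag{4}$$

By Lemma 1(i),

$$\langle z^k-x^k,x^k-c\rangle\ge\langle z^k-x^k,P_C(c)-c\rangle\ge-r_kd.$$

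Expanding $\|z^k-c\|^2$, we obtain

$$\|x^k-c\|^2+r_k^2\le\|z^k-c\|^2+2r_kd. \tag{5}$$

Finally, the Cauchy–Schwarz inequality in $\mathbb{R}^2$ gives

$$r_kd+\eta_k\sigma\le\sqrt{r_k^2+\eta_k^2}\,\sqrt{d^2+\sigma^2}=t_k\varrho. \tag{6}$$

The result follows from (4), (5) and (6). □

Our first theorem needs no Lipschitz or Hölder condition. For $c\in C$ it has the form of the estimate of [20]. The improvement comes from the centers outside $C$.

**Theorem 1.** *Let $\eta_k=\eta$ for all $k$, and suppose that Algorithm B does not stop at any of $x^0,\dots,x^{N-1}$. Then, for every $c\in\mathbb{R}^n$ with $\|z^0-c\|\le\eta\sqrt N$,*

$$\min_{k<N}f(x^k)\le\max_{y\in B_C(c,\eta)}f(y).$$

*Proof.* Suppose not. By continuity and compactness, there is $\sigma>\eta$ such that $f<f(x^k)$ on $B_C(c,\sigma)$ for all $k<N$. Summing the inequalities of Lemma 3,

$$\|z^N-c\|^2\le\|z^0-c\|^2+N\eta^2-2N\eta\sigma<0,$$

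which is absurd. □

We can now prove the main result.

**Theorem 2.** *Take $x^*\in S^*$, $\hat x\in C$ and $R>0$ with $\|\hat x-x^*\|\le R$. Let $\eta_k=\eta=2R/\sqrt N$, and suppose that Algorithm B does not stop at any of $x^0,\dots,x^{N-1}$. Put $\Delta_N=\min_{k<N}f(x^k)-f^*$.*

*i) Let (H) hold on $\mathbb{R}^n$, let $z^0=\hat x-\eta^{1-\nu}\nabla f(\hat x)/M$, and suppose that $\nu=1$ or $N\ge4$. Then*

$$\Delta_N\le\frac{M}{1+\nu}\left(\frac{2R}{\sqrt N}\right)^{1+\nu}.$$

*In particular, for $\nu=1$ and $z^0=\hat x-\nabla f(\hat x)/L$,*

$$\Delta_N\le\frac{2LR^2}{N}.$$

*ii) Let $z^0=\hat x$. If $s\in(0,R]$ and (H) holds on the closed ball with center $x^*$ and radius $2s+\eta$, then*

$$\Delta_N\le\frac{M}{1+\nu}\left(\frac{2R}{\sqrt N}\right)^{1+\nu}+\frac{2\|\nabla f(x^*)\|R^2}{sN}.$$

*Proof.* In both parts we take $c=x^*-\nabla f(x^*)/\Lambda$ for a suitable $\Lambda\ge M\eta^{\nu-1}$, and check that $\|z^0-c\|\le2R=\eta\sqrt N$. Theorem 1, and Lemma 2 with $x=x^*$ and $\sigma=\eta$, then give

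$$\Delta_N\le\frac{M\eta^{1+\nu}}{1+\nu}+\frac{(\Lambda-M\eta^{\nu-1})\,\eta^2}{2}. \tag{7}$$

For (i), take $\Lambda=M\eta^{\nu-1}$. Then

$$\|z^0-c\|\le\|\hat x-x^*\|+\frac{\|\nabla f(\hat x)-\nabla f(x^*)\|}{\Lambda}\le R+R^\nu\eta^{1-\nu}\le2R,$$

because $\nu=1$ or $\eta\le R$. The last term of (7) vanishes.

For (ii), take $\Lambda=M\eta^{\nu-1}+\|\nabla f(x^*)\|/s$. Then $\|c-x^*\|\le s$, so $\|z^0-c\|\le2R$. The ball of Lemma 2 lies within distance $2s+\eta$ of $x^*$, so that lemma applies. The last term of (7) equals $2\|\nabla f(x^*)\|R^2/(sN)$. □

**Remark 1.** In part (ii) the algorithm uses only $R$, $N$ and the directions of the gradients. The proof needs $f$ to be defined and quasi-convex only on an open convex set containing $C$ and the ball in the statement. Thus the rate $O(1/N)$ holds, for instance, for the ratio of a $\mathcal C^2$ convex function to an affine function which is positive on $C$, provided that a solution exists. Quasi-convexity on $C$ alone is not covered.

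If $f$ is not pseudo-convex, one may continue from a zero of $\nabla f$ with any unit vector $u^k$ such that $\langle u^k,y-x^k\rangle\le0$ whenever $f(y)<f(x^k)$. Such a vector exists by separation, although the gradient does not supply it. Theorems 1 and 2 remain valid for this version, since their proofs apply Lemma 3 only to balls on which $f<f(x^k)$.

Next we show that the method has a dichotomy like the one in [2], with global minimizers in place of stationary points. For Strategy (d), results of this kind are in [13].

**Theorem 3.** *Suppose that $\sum\eta_k=\infty$, $\sum\eta_k^2<\infty$, and that Algorithm B does not stop. Then either*

*i) $\{x^k\}$ converges to a point of $S^*$, or*

*ii) $S^*=\emptyset$, $\|x^k\|\to\infty$ and $\liminf_k f(x^k)=f^*$.*

*If $x^*\in S^*$, $\nabla f$ is $L$-Lipschitz and $c=x^*-\nabla f(x^*)/L$, then for every $N\ge1$,*

$$\min_{k<N}f(x^k)-f^*\le\frac L8\left(\frac{\|z^0-c\|^2+\sum_{k<N}\eta_k^2}{\sum_{k<N}\eta_k}\right)^2. \tag{8}$$

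*Proof.* Suppose first that $\liminf f(x^k)>f^*$. Then there are $c\in C$ and $\sigma>0$ such that $f\le f(x^k)$ on $B_C(c,\sigma)$ for all large $k$. Summing the inequalities of Lemma 3 contradicts the assumptions on $\{\eta_k\}$. Thus $\liminf f(x^k)=f^*$.

We use repeatedly that a nonnegative sequence satisfying $a_{k+1}\le a_k+\eta_k^2$ converges. In particular, $\{r_k\}$ converges by Proposition 1. If $y\in C$ and $f(y)\le f(x^k)$, then Lemma 1(i)–(ii) give

$$\|x^{k+1}-y\|^2+r_{k+1}^2\le\|z^{k+1}-y\|^2\le\|x^k-y\|^2+r_k^2+\eta_k^2. \tag{9}$$

Assume that $S^*\ne\emptyset$. By (9), $\{\|x^k-y\|\}$ converges for every $y\in S^*$. So $\{x^k\}$ is bounded. Since $\liminf f(x^k)=f^*$, it has a cluster point $\bar x\in S^*$. Taking $y=\bar x$ shows that $x^k\to\bar x$.

Assume that $S^*=\emptyset$. Take $\alpha>f^*$ and put $K=\{x\in C:f(x)\le\alpha\}$. The point $y=P_K(x^k)$ satisfies $f(y)\le f(x^k)$, whether or not $x^k\in K$. By (9), the sequence $\{d_K(x^k)^2+r_k^2\}$ converges, and hence so does $\{d_K(x^k)\}$. The latter vanishes infinitely often, so its limit is zero. A cluster point of $\{x^k\}$ would therefore belong to $K$ for every $\alpha>f^*$, and would be a solution. Thus $\|x^k\|\to\infty$.

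For (8), we may assume that $\sigma_k=\sqrt{2(f(x^k)-f^*)/L}$ is positive for all $k<N$. By Lemma 2, $f\le f(x^k)$ on $B_C(c,\sigma_k)$. Lemma 3 then gives

$$2\sum_{k<N}\eta_k\sigma_k\le\|z^0-c\|^2+\sum_{k<N}\eta_k^2,$$

and (8) follows. □

With $\eta_k=1/(\sqrt{k+2}\,\ln(k+2))$, estimate (8) is $O(\ln^2N/N)$. This choice requires no knowledge of $L$, $R$ or $N$.

Following Algorithm B by Algorithm A gives a fast rate for stationarity, with no assumption on the zeros of $\nabla f$. The two-phase device is taken from [21].

**Corollary 1.** *Let $\nabla f$ be $L$-Lipschitz, and run $N$ iterations of Algorithm B with the parameters of Theorem 2(i). If it does not stop, run from its best iterate $N$ iterations of Strategy (c), with $\beta_k=1/L$ and Armijo constant $1/2$. Then one of the points generated satisfies*

$$L\left\|x-P_C\big(x-\nabla f(x)/L\big)\right\|\le\frac{2LR}{N}.$$

*Proof.* If Algorithm B stops, the left-hand side vanishes at its last point. Otherwise, for $x\in C$, put $y=P_C(x-\nabla f(x)/L)$. Lemma 1(i) gives $\langle\nabla f(x),x-y\rangle\ge L\|x-y\|^2$. Therefore

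$$f(x)-f(y)\ge\langle\nabla f(x),x-y\rangle-\tfrac L2\|x-y\|^2\ge\tfrac12\langle\nabla f(x),x-y\rangle\ge\tfrac L2\|x-y\|^2.$$

So the unit step is always accepted. The $N$ decreases add up to at most $2LR^2/N$, and hence $\|x-y\|\le2R/N$ at some iteration. □

## 5 Optimality of the rate

A *deterministic first-order method* generates points $y^1,y^2,\dots$, each determined by the values of $f$ and $\nabla f$ at the preceding ones. We take $C=\mathbb{R}^n$, with the origin as starting point.

The proof below adapts the resisting oracle of Nemirovski and Yudin [19] and the local smoothing of Guzmán and Nemirovski [6]. Related bounds for quasar-convex functions are in [9].

**Theorem 4.** *Take $\nu\in(0,1]$, $M,R>0$, $\gamma\in(0,1/4)$ and $n\ge2N$. For every deterministic first-order method there is a pseudo-convex $f:\mathbb{R}^n\to\mathbb{R}$, satisfying (H) and having a minimizer of norm $R$, such that*

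$$f(y^k)-f^*\ge\gamma M\left(\frac R{\sqrt N}\right)^{1+\nu},\qquad k=1,\dots,N.$$

*Proof.* Put $b=R/\sqrt N$. Choose $\rho\in(0,b)$ and $M'\in(0,M)$ with $M'\rho^{1+\nu}/4\ge\gamma Mb^{1+\nu}$, and set

$$\tau=\frac{b-\rho}{N+1},\qquad K=\sqrt N\left(1+\frac{2b}\tau\right),\qquad\lambda=\frac\tau{4K},\qquad\kappa=M'\rho^{\nu-1}.$$

For orthonormal vectors $v_1,\dots,v_N$, to be chosen later, define

$$a_i(x)=b-\langle v_i,x\rangle,\qquad D(x)=\Big(\sum_{i=1}^N\max\{a_i(x),0\}^2\Big)^{1/2},$$

$$q_k(x)=K\max_{1\le i\le k}\{a_i(x)-\rho-i\tau\},\qquad q=\max\{D,q_N\}.$$

The functions $D$, $q_k$ and $q$ are convex and $K$-Lipschitz. Also, $D$ is the distance to the polyhedron $\{x:a_i(x)\le0\text{ for all }i\}$.

For a convex $K$-Lipschitz function $\varphi$, consider the Moreau envelope

$$E\varphi(x)=\min_y\left\{\varphi(y)+\frac{\|y-x\|^2}{2\lambda}\right\}.$$

It is convex, and its gradient is $\lambda^{-1}$-Lipschitz and bounded by $K$. The minimum is attained within distance $\lambda K=\tau/4$ of $x$. Hence two such functions which agree on the closed ball with center $x$ and radius $\tau/4$ have the same envelope at $x$. Moreover $ED=H\circ D$, where $H(t)=t^2/(2\lambda)$ for $0\le t\le\lambda$ and $H(t)=t-\lambda/2$ for $t\ge\lambda$.

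With $\theta>0$ to be fixed, define

$$\psi(t)=\kappa\int_0^t\max\{0,\min\{s,\rho-s\}\}\,ds,\qquad f=\psi\circ D+\theta\,Eq.$$

*First: $f$ is pseudo-convex.* Suppose that $D(x)\le\rho$. Within distance $\tau/4$ of $x$ we have $a_i\le\rho+\tau/4$ for all $i$, so $q_N\le0$ and $q=D$ there. Thus $Eq(x)=H(D(x))$. If instead $D(x)>\rho$, then $Eq(x)\ge H(D(x))>H(\rho)$.

Since $\psi$ is constant on $[\rho,\infty)$, in both cases $f(x)=\Phi(Eq(x))$, where $\Phi(s)=\psi(H^{-1}(s))+\theta s$. The function $\Phi$ is linear near $0$, is of class $\mathcal C^1$ on $[0,\infty)$, and satisfies $\Phi'\ge\theta$. As $Eq$ is convex, $f$ is pseudo-convex. Its minimum value is $0$, attained at $b\sum_iv_i$, a point of norm $R$.

*Second: $f$ satisfies (H).* Let $w(x)\in\mathbb{R}^N$ have components $\max\{a_i(x),0\}$. The map $w$ is $1$-Lipschitz. Up to a linear isometry, $\nabla(\psi\circ D)(x)$ equals $\psi'(\|w\|)\,w/\|w\|$, read as $0$ when $w=0$.

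The function $\psi'$ is $\kappa$-Lipschitz, and $0\le\psi'(t)\le\kappa\min\{t,\rho/2\}$. For unit vectors $e,e'$ we have

$$\|re-r'e'\|^2=(r-r')^2+rr'\|e-e'\|^2.$$

It follows that $\nabla(\psi\circ D)$ is $\kappa$-Lipschitz and bounded by $\kappa\rho/2$. Its increment between $x$ and $y$ is thus at most $\kappa\min\{\|x-y\|,\rho\}\le M'\|x-y\|^\nu$. The gradient of $Eq$ is $\nu$-Hölder with constant $(2K)^{1-\nu}\lambda^{-\nu}$. So (H) holds for all sufficiently small $\theta$, independently of the $v_i$. We fix such a $\theta$.

*Third: the choice of the $v_i$.* Let $y$ be orthogonal to $v_k,\dots,v_N$, and let $\|x-y\|\le\tau/2$. Then $|a_i(x)-b|\le\tau/2$ for $i\ge k$. Hence $q_N(x)=q_k(x)$, and $Q:=q_N(x)/K\ge\tau/2$. For every $i$,

$$a_i(x)\le Q+b\le(1+2b/\tau)\,Q,$$

so $D(x)\le q_N(x)$ and $q(x)=q_k(x)$. Also $D(x)\ge b-\tau/2>\rho$. Therefore

$$f=\psi(\rho)+\theta\,Eq_k\quad\text{within distance }\tau/4\text{ of }y. \tag{10}$$

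The right-hand side of (10) depends only on $v_1,\dots,v_k$.

Now run the method. When it produces $y^k$, choose a unit vector $v_k$ orthogonal to $y^1,\dots,y^k$ and to $v_1,\dots,v_{k-1}$. This is possible because $n\ge2N$. Answer with the value and gradient of the right-hand side of (10) at $y^k$. These answers agree with the final function $f$, and $f(y^k)\ge\psi(\rho)=M'\rho^{1+\nu}/4$ for all $k\le N$. □

Thus, for pseudo-convex problems with $L$-Lipschitz gradient and arbitrary dimension, the optimal worst-case error after $N$ iterations has order $LR^2/N$, with or without constraints. Algorithm B is asymptotically within a factor $8$ of the lower bound.

**Remark 2.** Take $N=\nu=1$ in the construction above, with any unit vector $v_1$. We have $\|\nabla f\|\le\theta K$ wherever $D\ge\rho$. There, an iteration of Strategies (a)–(c) with $\beta_k\le\tilde\beta$ moves at most $\tilde\beta\theta K$. Starting from the origin, the error therefore stays at least $\gamma LR^2$ for $\lfloor(R-\rho)/(\tilde\beta\theta K)\rfloor$ iterations. Since $\theta$ may be arbitrarily small, these strategies have no rate in terms of $L$ and $R$.

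**Remark 3.** Let $C=\mathbb{R}^2_+$, $x^0=(R,0)$ and $f(x)=G(x_1\sin\phi+x_2\cos\phi)$, where $G>0$, $\phi\in(0,\pi/2)$ and $\sin\phi=1/(2\sqrt N)$. Apply Strategy (d) with $\sum_{k<N}\delta_k^2\le R^2$. The second coordinate stays equal to $0$, and in $N$ steps the first decreases by at most $\sin\phi\sum_{k<N}\delta_k\le R/2$. The error is therefore at least $GR/(4\sqrt N)$.

## 6 Explicit constraints without projections

A main concern of [2] is the cost of projecting onto $C$. We now consider

$$\min\ f_0(x)\quad\text{s.t.}\quad f_i(x)\le0,\quad i=1,\dots,m, \tag{11}$$

where $f_0,\dots,f_m$ are pseudo-convex on $\mathbb{R}^n$ with $L$-Lipschitz gradients. Let $x^*$ be a solution. A point $x$ is an *$\varepsilon$-solution* if $f_0(x)\le f_0(x^*)+\varepsilon$ and $f_i(x)\le\varepsilon$ for $i=1,\dots,m$. Switching between the normalized gradients of the objective and of a violated constraint, as in [23], finds such a point in $O(\varepsilon^{-2})$ iterations.

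We use the same switching rule, but treat the centers of the balls of Lemma 2 as additional unknowns. The variable is $w=(x,p_0,\dots,p_m)\in(\mathbb{R}^n)^{m+2}$, with the norm given by

$$\|w\|^2=\|x\|^2+\frac1{m+1}\sum_{i=0}^m\|p_i\|^2.$$

Projecting the initial point onto nested outer approximations is an idea of Haugazeau [7].

**Algorithm C**

**Initialization:** Choose $x^0\in\mathbb{R}^n$ and $\varepsilon>0$. Set $\eta=\sqrt{2\varepsilon/L}$, $p_i^0=-\nabla f_i(x^0)/L$, $w^0=(x^0,p_0^0,\dots,p_m^0)$ and $W_0=(\mathbb{R}^n)^{m+2}$.

**Iterative step:** Given $w^k=(x^k,p_0^k,\dots,p_m^k)$, let $i(k)\ge1$ be an index with $f_{i(k)}(x^k)>\varepsilon$. If there is none, let $i(k)=0$. If $\nabla f_{i(k)}(x^k)=0$, stop. Otherwise let $u^k$ be this gradient divided by its norm, and set

$$W_{k+1}=\left\{w\in W_k:\ \langle u^k,x+p_{i(k)}-x^k\rangle+\sqrt{\|p_{i(k)}\|^2+\eta^2}\le0\right\}.$$

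If $W_{k+1}=\emptyset$, stop. Otherwise set $w^{k+1}=P_{W_{k+1}}(w^0)$.

Each iteration uses one gradient. The subproblem is an explicit second-order cone program, which gains one constraint per iteration and calls none of the functions $f_i$.

**Theorem 5.** *Let $R\ge\|x^0-x^*\|$ and $G=\max_i\|\nabla f_i(x^0)\|$. If $N\ge2(m+1)$ and*

$$\varepsilon N>2(m+1)\left[\sqrt{m+1}\,LR^2(4+\log_2N)+\sqrt2\,GR\right], \tag{12}$$

*then one of the first $N$ points $x^k$ generated by Algorithm C is an $\varepsilon$-solution of (11).*

*Proof.* Suppose that none is. Put $p_i^*=-\nabla f_i(x^*)/L$ and $w^*=(x^*,p_0^*,\dots,p_m^*)$. Then $\|w^*-w^0\|^2\le2R^2$.

At an iteration $k<N$, with $i=i(k)$, we have $f_i(x^k)>f_i(x^*)+\varepsilon$. In particular $\nabla f_i(x^k)\ne0$, by Lemma 1(iii). By Lemma 2, the point

$$y=x^*+p_i^*+\sqrt{\|p_i^*\|^2+\eta^2}\;u^k$$

satisfies $f_i(y)\le f_i(x^*)+\varepsilon$. So $\langle u^k,y-x^k\rangle\le0$ by Lemma 1(ii). By induction, $w^*\in W_k$ for all $k\le N$, and the algorithm does not stop.

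Put $\tau_k=\|w^k-w^0\|^2$, so that $\tau_k\le2R^2$. Since the sets $W_k$ are nested, Lemma 1(i) gives

$$\|w^k-w^j\|^2\le\tau_k-\tau_j\qquad\text{for }j\le k\le N. \tag{13}$$

Some index $i$ is selected at iterations $k_0<\dots<k_s<N$, with

$$s\ge\frac N{m+1}-1\ge\frac N{2(m+1)}.$$

Write $y_j=x^{k_j}$, $q_j=p_i^{k_j}$ and $T_j=\tau_{k_j}$. The point $w^{k_j}$ satisfies the constraint added at iteration $k_{j-1}$. Hence $\|y_j+q_j-y_{j-1}\|^2\ge\|q_j\|^2+\eta^2$, that is,

$$\eta^2\le\|y_j-y_{j-1}\|^2+2\langle q_j,y_j-y_{j-1}\rangle.$$

Summing and using (13),

$$s\eta^2\le2R^2+2\sum_{j=1}^s\langle q_j,y_j-y_{j-1}\rangle. \tag{14}$$

We estimate this sum by a dyadic splitting, as in the theory of Young integrals [25]. For $0\le a<b\le s$, let

$$J(a,b)=\sum_{j=a+1}^b\langle q_j,y_j-y_{j-1}\rangle-\langle q_b,y_b-y_a\rangle.$$

Then $J(a,a+1)=0$. For $a<e<b$, inequality (13) gives

$$\begin{aligned}J(a,b)-J(a,e)-J(e,b)&=\langle q_e-q_b,y_e-y_a\rangle\\&\le\sqrt{(m+1)(T_b-T_e)(T_e-T_a)}\le\tfrac12\sqrt{m+1}\,(T_b-T_a).\end{aligned}$$

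By induction on $\ell$, we get $J(a,b)\le\frac\ell2\sqrt{m+1}\,(T_b-T_a)$ whenever $b-a\le2^\ell$. Thus

$$J(0,s)\le\sqrt{m+1}\,R^2(1+\log_2N).$$

Moreover, $\|q_s\|\le G/L+\sqrt{2(m+1)}\,R$ and $\|y_s-y_0\|\le\sqrt2R$. Therefore

$$\langle q_s,y_s-y_0\rangle\le\sqrt2\,GR/L+2\sqrt{m+1}\,R^2.$$

Substituting the last two estimates in (14) and multiplying by $L/2$, we obtain

$$s\varepsilon\le\sqrt{m+1}\,LR^2(4+\log_2N)+\sqrt2\,GR.$$

Since $s\ge N/(2(m+1))$, this contradicts (12). □

For fixed $m$, Theorem 4 shows that the dependence on $\varepsilon$ in (12) is optimal up to the logarithm. We do not know whether the logarithm is necessary, and we do not claim that the dependence on $m$ is sharp.
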